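# How Little Noise Defeats the (μ+1) EA on OneMax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedrich, Kötzing, Krejca and Sutton showed that Gaussian noise of variance $n^3$ stops the $(\mu+1)$ EA on OneMax for every polynomial population size, while the compact genetic algorithm (cGA) remains efficient. We determine how little additive noise suffices when its shape is unrestricted. For the $(\mu+1)$ EA with mutation rate $1/n$ and re-evaluation, the critical variance is $\Theta(1/\log n)$. One symmetric distribution of variance $O(1/\log n)$ forces time $e^{\sqrt n}$ for all population sizes at once. If the variance is smaller by a constant factor, a logarithmic population is efficient under every distribution.

For fixed symmetric noise with tails $\exp(-(x/\lambda)^\alpha)$, the critical exponent is $\alpha=1/2$. Below it, every population size needs exponential time, however small $\lambda$ is. Above it, a polynomial population succeeds. The cGA handles these hard distributions with $O(n\log^2 n)$ evaluations.

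## 1 Introduction

A common response to an unreliable fitness function is to enlarge the population. A good solution that exists in many copies is unlikely to be lost through a few wrong comparisons. We ask how much noise this remedy can absorb.

**Populations in noisy search.** On OneMax with additive Gaussian noise, the $(1+1)$ EA is efficient for variance at most $1/(4\log n)$ [9] and needs exponential time for variance $1$ [13]. Populations are known to help in several noise models [2, 9, 12]. For example, Qian et al. [12] give a non-additive model in which logarithmically many parents suffice and constantly many do not.

Friedrich, Kötzing, Krejca and Sutton [7, 8] showed that this help has limits. Their criterion [7, Theorem 5] can be restated as follows. If the two smallest of $\mu+1$ noise samples differ by more than $n$ with probability at least $1/2$, then the $(\mu+1)$ EA with polynomial $\mu$ needs superpolynomial time. They apply it to Gaussian noise of variance $n^3$. The cGA, which models recombination, instead *scales gracefully*: its running time is polynomial in $n$ and the variance. To our knowledge, the published lower bounds for additive noise that cover all polynomial $\mu$ need noise that grows polynomially with $n$.

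**Our results on critical noise.** We study the algorithm and noise model of [7] and show how far both the criterion and the variance can be lowered.

- *The criterion.* A difference of order $\log\mu$ already forces time $e^{\Omega(n)}$, for any distribution and any $\mu$ (Theorem 6). We need this difference to occur with a constant probability close to $1$, in place of $1/2$. The order $\log\mu$ is optimal (Section 3.3).
- *The variance.* For each $v\le1$, one symmetric distribution of variance $v$ forces time $\exp(ne^{-O(1/v)})$ for all $\mu$ (Theorem 9). For $v\le 1/200$, a suitable $\mu$ achieves $\mathrm{poly}(n)\exp(ne^{-\Omega(1/v)})$ under all distributions of variance $v$ (Theorem 10). Polynomial time therefore ends at $v=\Theta(1/\log n)$.
- *The tail.* For smooth noise that does not depend on $n$, the dividing line is a lower tail of $\exp(-\Theta(\sqrt x))$ (Corollary 12).

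The cGA analysis of [7] carries over to the hard distributions of the last two items (Proposition 13). Its advantage is thus exponential already for fixed noise of arbitrarily small variance with all moments finite.

Our hard distributions are not Gaussian. The lower bounds concern the standard $(\mu+1)$ EA with re-evaluation; other mutation-based algorithms can be much more robust [1, 3]. Some constants are very large, so the results are asymptotic.

**Biological motivation.** The mechanism behind our lower bounds is Muller's ratchet [11], in which an asexual population repeatedly loses its fittest class. Haigh [10] showed that, with one harmful mutation per birth and selection coefficient $1/s$, this class forms a fraction $e^{-s}$ of an infinite population at equilibrium; see also [6]. It should therefore disappear when $s\gg\ln\mu$.

In the $(\mu+1)$ EA, the role of $s$ is played by the spacing of the smallest noise samples. For tails $\exp(-x^\alpha)$ this spacing has order $(\ln\mu)^{1/\alpha-1}$. When $\alpha<1/2$, enlarging the population weakens selection faster than it adds protection. We use this picture only as a guide, and the proofs do not rely on it.

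## 2 Preliminaries

The *distance* $d(x)$ of $x\in\{0,1\}^n$, $n\ge2$, is its number of zeros. An evaluation of $x$ returns $n-d(x)+Z$, where $Z$ is a fresh sample from a distribution $D$. We write $F$ for the distribution function of $D$ and $Q(u)=\inf\{y:F(y)\ge u\}$ for its quantile function. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Throughout,
$$\eta=1600^{-5},\qquad L=5/\eta .$$

**Definition 1.** The *gap* $\Gamma$ is the difference between the second smallest and the smallest of $\mu+1$ independent samples from $D$.

If $Y$ is the minimum of $\mu$ samples and $Z$ is a further sample, then $\Pr(\Gamma>w)=(\mu+1)\Pr(Y>Z+w)$ for $w\ge0$. The hypothesis of [7, Theorem 5] is therefore $\Pr(\Gamma>n)\ge1/2$.

**Lemma 2.** *Let $\mu>L$ and $w>0$. If $Q$ is continuously differentiable with $uQ'(u)\ge Lw$ on $[1/(L\mu),L/\mu]$, then $\Pr(\Gamma\le w)\le\eta$.*

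*Proof.* Write $\Gamma=Q(U'')-Q(U')$, where $U'<U''$ are the two smallest of $\mu+1$ uniform variables. A union bound gives $\Pr(U'<1/(L\mu))\le2/L$, and Markov's inequality gives $\Pr(U''>L/\mu)\le2/L$. Since $U'/U''$ is uniform, $\Pr(\ln(U''/U')\le1/L)\le1/L$. Outside these events, $\Gamma\ge Lw\ln(U''/U')>w$. ∎

We also use the multiplicative drift theorem [5]. If a process on $\{0\}\cup[1,x_{\max}]$ loses in expectation at least a fraction $\delta$ of its value in each step, it reaches $0$ in expected time at most $(1+\ln x_{\max})/\delta$.

### 2.1 Algorithms

The $(\mu+1)$ EA starts with $\mu$ independent uniform strings and repeats the following iteration.

1. Choose a parent uniformly from the population $P$.
2. Flip each bit independently with probability $1/n$, and add the offspring to $P$. Call the result $P^+$.
3. Evaluate all members of $P^+$ afresh. Remove one with the smallest value, breaking ties uniformly.

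Let $T$ be the number of strings generated up to the first occurrence of $1^n$, including the initial ones. The number of evaluations is larger by a factor $O(\mu)$. For a population, $m$ denotes the smallest distance and $X$ the number of *best* individuals, those at distance $m$.

Given $P^+$, let $d_i$, $Z_i$ and $q_i$ be the distance, noise sample and removal probability of individual $i$. Put $M_i=\min_{j\ne i}(Z_j-d_j)$.

We break ties with independent uniform $\xi_i\in(0,1)$, removing the lexicographically smallest pair $(Z_i-d_i,\xi_i)$. The variables
$$U_i=F(Z_i-)+\xi_i\bigl(F(Z_i)-F(Z_i-)\bigr)$$
are independent and uniform. Almost surely they have the same order as the pairs $(Z_i,\xi_i)$.

**Lemma 3.** *(a) If $d_i\le d_j$, then $q_i\le q_j$. (b) For $j\ge1$, a parent at distance at least $m$ has an offspring at distance at most $m-j$ with probability at most $(m/n)^j$.*

*Proof.* (a) Exchanging $(Z_i,\xi_i)$ and $(Z_j,\xi_j)$ turns a removal of $i$ into a removal of $j$. (b) For a parent at distance $d\ge m$, the probability is at most $\binom{d}{d-m+j}n^{-(d-m+j)}$. This is non-increasing in $d\le n$ and at most $(m/n)^j$ for $d=m$. ∎

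The cGA with parameter $K$ keeps frequencies $p_1,\dots,p_n$, initially $1/2$. In each iteration it samples and evaluates two strings from the corresponding product distribution. Wherever they differ, it moves $p_i$ by $1/K$ towards the bit of the winner. As in [7], the first string wins ties and the frequencies have no margins.

## 3 Results

We first prove the criterion for failure. We then determine the critical variance and the critical tail, and finally turn to the cGA.

### 3.1 A Criterion for Failure

The argument of [7] bounds every removal probability from below, which is why it needs a gap as large as the whole fitness range. We only need the *leading* individuals to be removed at nearly equal rates, however small these are.

**Lemma 4.** *Let $N=\mu+1$ and $d_1\le\dots\le d_N$. Let $b_1\ge\dots\ge b_N\ge0$ have sum $1$. If $W\ge0$ and $\Pr(\Gamma\le2W)\le\eta$, then*
$$\sum_{i:\,d_i\le d_1+W}b_i(q_i-q_1)\le\frac1{160N}.$$

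*Proof.* Let $\theta=1/1600$, so that $\eta=\theta^5$. Define $u$ by $(1-u)^N=\theta^3$, and call $i$ *low* if $U_i\le u$.

For a closed interval $I$ of length $2W$, let $\pi=\Pr(Z_1\in I,\ U_1\le u)$. If exactly two individuals are low and both their samples lie in $I$, then $\Gamma\le2W$. Hence
$$\theta^5\ge\binom N2\pi^2(1-u)^{N-2}\ge\frac{N^2}{4}\pi^2\theta^3,$$
so $\pi\le2\theta/N$.

Fix $i\ge2$ with $d_i\le d_1+W$. If $Z_i-d_i<M_i-2W$, then individual $1$ is removed once $Z_1$ and $Z_i$ are exchanged. So $q_i-q_1$ is at most the probability that $i$ is removed and $Z_i-d_i\in[M_i-2W,M_i]$. As $M_i$ is independent of $(Z_i,U_i)$,
$$q_i-q_1\le2\theta/N+q_i',\qquad q_i'=\Pr(i\text{ is removed and is not low}).$$

If $i\le N/2$, the removal of $i$ requires $U_j\ge U_i$ for all $j>i$. Thus $q_i'\le\int_u^1(1-x)^{N/2}\,dx\le2\theta/N$.

If $i>N/2$, then $b_i\le2/N$. Suppose such an $i$ with $d_i\le d_1+W$ is removed and is not low. Then all samples are at least $Z_i-W$, and all low samples are at most $Z_i$. So either $\Gamma\le W$ or at most one individual is low. In the second case, one of two fixed halves of $P^+$ has no low member. Removals of different individuals are disjoint events, so these $q_i'$ sum to at most $\eta+2(1-u)^{\lfloor N/2\rfloor}\le3\theta$.

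The total is at most $(2+2+6)\theta/N=1/(160N)$. ∎

Sums of exponentials are a standard potential for populations [4]. To cancel the unknown common removal rate, we use a quotient of two such sums:
$$R(P)=\frac{\sum_{x\in P}4^{-d(x)}}{\sum_{x\in P}2^{-d(x)}},\qquad\text{so that}\qquad \frac{2^{-m}}{|P|}\le R(P)\le2^{-m}.\tag{1}$$

**Lemma 5.** *Let $P$, $P^+$ and $P'$ be the populations before, during and after an iteration.*

*(a) If $m\le n/10^4$ in $P$ and $\ln\mu\le n/10^4$, then $\mathrm E[R(P^+)\mid P]\le(1-\frac1{20\mu})R(P)$.*

*(b) If $P^+$ has at least $x>0$ best individuals and $\Pr(\Gamma\le2\log_2(160\mu/x))\le\eta$, then $\mathrm E[R(P')\mid P^+]\le(1+\frac1{40\mu})R(P^+)$.*

*Proof.* For the population on which we condition, let $a_i\propto4^{-d_i}$ and $b_i\propto2^{-d_i}$ each have sum $1$. Since $a_i\propto b_i^2$, Chebyshev's sum inequality gives
$$\sum_ia_i\varphi(b_i)\ge\sum_ib_i\varphi(b_i)\quad\text{for non-decreasing }\varphi,\tag{2}$$
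and the reverse for non-increasing $\varphi$.

(a) Let parent $i$ have $B$ bits flipped, of which $B_0$ are zeros. The offspring has distance $d_i+B-2B_0$, and $B$ is independent of $i$. Since $B\ge B_0$,
$$\frac{R(P^+)}{R(P)}=\frac{1+a_i4^{2B_0-B}}{1+b_i2^{2B_0-B}}\le1+\frac{a_i4^{-B}-b_i2^{-B}}{1+b_i2^{-B}}+2a_i(4^{B_0}-1).$$
For fixed $B$, by (2), the middle terms have sum over $i$ at most
$$(4^{-B}-2^{-B})\sum_i\frac{b_i}{1+b_i2^{-B}} .$$
This is never positive. It is at most $-1/6$ when $B=1$, which has probability at least $1/e$.

For the last term, $\mathrm E[4^{B_0}-1\mid i]\le e^{3d_i/n}-1\le20d_i/n$. As $a_i\le4^{-(d_i-m)}$,
$$\sum_ia_id_i\le m+\sum_ia_i\log_4(1/a_i)\le m+\ln\mu .$$
The expected quotient is thus at most $1-(\frac1{6e}-0.008)/\mu\le1-\frac1{20\mu}$.

(b) Sort $P^+$ by distance. Removing $i$ multiplies $R$ by $1+\Delta_i$, where $\Delta_i=(b_i-a_i)/(1-b_i)$. By (2), $\sum_i\Delta_i\le0$. For $i\ge2$ we have $\Delta_i\le2b_i$ and $q_i\ge q_1$. Therefore
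$$\sum_iq_i\Delta_i\le2\sum_ib_i(q_i-q_1).$$
Let $W=\log_2(160\mu/x)$. By Lemma 4, the terms with $d_i\le d_1+W$ contribute at most $1/(80\mu)$. The others have $b_i\le2^{-W}/x=1/(160\mu)$, so they also contribute at most $1/(80\mu)$. ∎

**Theorem 6.** *Let $\mu\ge1$ and let $D$ be any distribution with*
$$\Pr\bigl(\Gamma>2\log_2(160\mu)\bigr)\ge1-\eta .$$
*Then $\Pr(T\le e^{cn})=O(e^{-cn})$ for $c=10^{-5}$, uniformly in $\mu$ and $D$.*

*Proof.* Let $t=\lfloor e^{cn}\rfloor$. The first $\min\{t,\mu\}$ initial strings contain the optimum with probability at most $t2^{-n}$. We may therefore assume $\mu\le t$.

If $m\le n/10^4$, Lemma 5 with $x=1$ shows that $R(P^+)$ and $R(P')$ both have expectation at most $R(P)$. Otherwise both are at most $2^{B-m}$, which has expectation at most $e\,2^{-n/10^4}$. Initially $\mathrm E[R]\le\mu(3/4)^n$. Hence in each of the first $t$ iterations,
$$\mathrm E[R(P^+)]\le\mu(3/4)^n+et\,2^{-n/10^4}.$$
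If $P^+$ contains the optimum, then $R(P^+)\ge1/(\mu+1)$. Markov's inequality and a union bound give $\Pr(T\le t)=O(t^32^{-n/10^4})=O(e^{-cn})$. ∎

### 3.2 The Critical Variance

Noise of small variance cannot satisfy Theorem 6 for small $\mu$. There we show that the best class is still lost occasionally, which suffices close to the optimum.

An *epoch* starts from a population with smallest distance $m$. It ends with the first iteration that creates an offspring at distance less than $m$ or leaves no individual at distance $m$.

**Lemma 7.** *Let $H\ge\mu$ and $\varepsilon=1/(10^4H)$. Suppose that every epoch starting with $1\le m\le\varepsilon n$ has expected length at most $H$. Then $\Pr(T\le e^{\varepsilon n/2})=O(e^{-\varepsilon n/2})$, with an absolute implied constant.*

*Proof.* Divide the run into rounds. A round is an epoch if it starts with $m\le\varepsilon n$, and a single iteration otherwise. If the round creates an offspring at distance less than $m$, let $m'$ be that distance. If not, let $m'=m+1$ for an epoch and $m'=m$ for a single iteration. The next round starts with smallest distance at least $m'$.

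For an epoch, summing Lemma 3(b) over its iterations gives $\Pr(m'\le m-j)\le H\varepsilon^j$. Hence
$$\mathrm E[4^{m-m'}]\le\tfrac14+H\sum_{j\ge1}(4\varepsilon)^j\le1 .$$
For a single iteration, $\mathrm E[4^{-m'}]\le e^34^{-\varepsilon n}$. So the process $4^{-m'}$ gains at most $e^34^{-\varepsilon n}$ per round in expectation.

Start this process at the initial value of $4^{-m}$, whose mean is at most $\mu(5/8)^n$. It equals $1$ when the optimum is created. The maximal inequality for nonnegative supermartingales yields
$$\Pr(T\le t)\le\mu(5/8)^n+te^34^{-\varepsilon n}.$$
If $\varepsilon n\ge1$, then $\mu\le n$ and the claim follows. Otherwise it is trivial. ∎

We now define the hard distribution. Let $\lambda=9L$. For $0<v\le1$, let $p=v/(24\lambda^2)$. A sample from $D_v$ is $0$ with probability $1-p$. Otherwise it is $\pm\lambda E^2$, with a uniform sign and a standard exponential variable $E$. Thus $D_v$ is symmetric, has variance $v$, and satisfies
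$$F(-x)=\tfrac p2e^{-\sqrt{x/\lambda}}\qquad(x>0).$$

**Lemma 8.** *Under $D_v$, consider a population with $1\le m\le n/(10^4\mu)$ and $X$ best individuals. Let*
$$\Lambda=X\Bigl(3+\frac8{p\mu}+\ln\frac{2\mu}X\Bigr).$$
*The epoch ends within $32\mu\Lambda$ iterations with probability at least $\frac12e^{-32\Lambda}$.*

*Proof.* Consider the modified process in which each offspring is conditioned to have distance greater than $m$. By Lemma 3(b), the excluded event has probability at most $X/(e\mu)+(m+1)/n\le X/(2\mu)$. So each conditioning event has probability at least $e^{-X/\mu}$.

Let $S$ count the individuals at distance $m$ or $m+1$, and put
$$h=3+\frac8{p\mu},\qquad\Psi=X\Bigl(h+\sum_{j=S+1}^{\mu+1}\frac1j\Bigr).$$
Initially $\Psi\le\Lambda$. We bound its drift in the modified process while $X\ge1$.

*Adding the offspring.* The count $S$ rises if a best parent flips exactly one bit, a one, or if a parent at distance $m+1$ flips nothing. This has probability at least $S/(4\mu)$ and lowers $\Psi$ by $X/(S+1)$. As $X$ is unchanged, the expected change is at most $-X/(8\mu)$.

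*Removing an individual.* All counts now refer to $P^+$, and we shift distances so that $m=0$. Let $o$ be a best individual. Removing a best individual changes $\Psi$ by at most $1-h$. Removing one at distance $1$ raises it by $X/S$. Other removals leave it unchanged.

Let $d_i=1$. Then $M_i$ is stochastically dominated by $M_o+1$. Since $e^{\sqrt{2/\lambda}}\le2$, every real $y$ satisfies
$$\Pr(Z<0,\ Z\le y+2)\le2\Pr(Z<y).$$
Hence $i$ is removed with $Z_i<0$ with probability at most $2q_o$.

If an individual at distance $1$ is removed with a nonnegative sample, then $Z_j-d_j\ge-1$ for all $j$. Call the latter event $\mathcal E$. The expected change of $\Psi$ is at most
$$Xq_o(3-h)+\frac XS\Pr(\mathcal E).\tag{3}$$
We have $q_o\ge\Pr(Z_o<-1)\Pr(M_o\ge-1)\ge\frac p4\Pr(\mathcal E)$. So (3) is at most $0$ if $S\ge\mu/2$. If $S<\mu/2$, then $\mathcal E$ requires more than $\mu/2+1$ specified samples to be positive. In that case (3) is at most $X(p/2)^{\mu/2+1}\le X/(16\mu)$.

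In total, $\Psi$ loses at least $X/(16\mu)$ per iteration in expectation. The sum of $X/\mu$ over all iterations until $X=0$ therefore has mean at most $16\Lambda$. With probability at least $1/2$ it is at most $32\Lambda$. Such trajectories have length at most $32\mu\Lambda$. Their probability in the original process is at least $e^{-32\Lambda}$ times that in the modified one. ∎

**Theorem 9.** *There is a constant $C_1$ such that for all $0<v\le1$, all $n$ and all $\mu$, the $(\mu+1)$ EA on OneMax with noise $D_v$ satisfies*
$$\Pr(T\le e^{\gamma n})\le C_1e^{-\gamma n},\qquad\text{where }\gamma=e^{-C_1/v}.$$
*In particular, for $v=2C_1/\ln n$ we have $T>e^{\sqrt n}$ w.h.p., whatever the population size.*

*Proof.* Let $\kappa=p\mu$. For $u<p/2$ we have $uQ'(u)=2\lambda\ln(p/(2u))$. If $\kappa\ge4L^2$ and $u\le L/\mu$, this is at least $9L\ln\kappa\ge2L\log_2(160\kappa^2)$. By Lemma 2,
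$$\Pr\bigl(\Gamma\le2\log_2(160\kappa^2)\bigr)\le\eta\qquad\text{whenever }\kappa\ge4L^2.\tag{4}$$
If $\mu\ge p^{-2}$, then $\kappa\ge1/p\ge4L^2$ and $\kappa^2\ge\mu$, so Theorem 6 applies.

Now let $\mu<p^{-2}$, and consider an epoch with $1\le m\le n/(10^4\mu)$.

*Case $\kappa<4L^2$.* Then $\Lambda\le4\mu+8/p=O(1/p)$ for every value of $X$.

*Case $\kappa\ge4L^2$.* We wait until the epoch ends or $X\le\mu/\kappa^2$, and set $R$ to zero at that time. By (4) and Lemma 5 with $x=\mu/\kappa^2$, each iteration multiplies the expectation of $R$ by at most $1-1/(40\mu)$. While we wait, $R$ lies in $[2^{-m}/\mu,2^{-m}]$. So the wait is over after $\lceil40\mu\ln(2\mu)\rceil$ iterations with probability at least $1/2$. If the epoch is then still running,
$$\Lambda\le\frac8p+\frac\mu{\kappa^2}\bigl(3+\ln(2\kappa^2)\bigr)=O(1/p).$$

In both cases, Lemma 8 shows that the epoch ends within $\mathrm{poly}(1/p)$ iterations with probability $e^{-O(1/p)}$, from any of its states. Its expected length is therefore at most some $H=e^{O(1/p)}$, and we may take $H\ge p^{-2}>\mu$. Since $p=\Theta(v)$, Lemma 7 completes the proof. ∎

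The matching upper bound uses only Chebyshev's inequality. Its potential combines the best distance with the number of best individuals, as in [12].

**Theorem 10.** *Let $D$ have variance at most $v$, and let $10\le\mu\le1/(20v)$. Then*
$$\mathrm E[T]=O(\mu n\log n)\cdot\exp(n2^{-\mu/2}).$$
*In particular, if $v\le1/(60\ln n)$, then $\mu=\lceil2\log_2n\rceil$ gives $\mathrm E[T]=O(n\log^2n)$.*

*Proof.* For independent samples, symmetry of $Z-Z'$ and Chebyshev's inequality give $\Pr(Z-Z'\le-j)\le v/j^2$. So an individual is removed with probability at most $v/j^2$ if another is worse by $j\ge1$.

Let $\Phi=m+2^{-X}$. It can rise only if the offspring has distance greater than $m$ and a best individual is removed. For $X\ge2$, the expected rise is at most $vX2^{-X}$. For $X=1$, let the second best member of $P^+$ have distance $m+j$. The expected rise is then at most $j\cdot v/j^2\le v$. In both cases it is at most $X2^{-X}/(10\mu)$.

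If $X<\mu$, a best individual is copied and a worse one removed with probability at least $\frac X{4\mu}(1-v\mu)\ge\frac X{5\mu}$. This lowers $\Phi$ by $2^{-X-1}$ and offsets the expected rise. If $X=\mu$, the expected rise is at most $2^{-\mu}/10$.

In addition, an offspring at distance $m-1$ is created and kept with probability at least $Xm/(3\mu n)$. This lowers $\Phi$ by at least $1/2$. Hence, while $m\ge\max\{1,2n2^{-\mu}\}$, the drift is at least $m/(10\mu n)\ge\Phi/(15\mu n)$. By multiplicative drift, $m$ falls below this bound in expected time $O(\mu n\log n)$ from any population.

If then $m\ge1$, the next $m$ iterations all improve the best distance by one with probability at least
$$\prod_{j=1}^m\frac j{3\mu n}\ge\Bigl(\frac m{3e\mu n}\Bigr)^m\ge\exp(-n2^{-\mu/2}).$$
The last step uses $m<2n2^{-\mu}$ and $\mu\ge10$. Repeating the argument after each failed attempt proves the bound. ∎

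Choosing $\mu=\min\{\lfloor1/(20v)\rfloor,\lceil2\log_2n\rceil\}$ gives the upper bound stated in the introduction.

A larger population can also do great harm. Under $D_v$ with $v=1/(60\ln n)$, the size $\lceil2\log_2n\rceil$ is efficient. By the proof of Theorem 9, every $\mu\ge p^{-2}=\Theta(\log^2n)$ needs time $e^{\Omega(n)}$.

### 3.3 The Critical Tail

We next prove a converse to Theorem 6 for tails that decay steadily.

**Theorem 11.** *There is a constant $C$ with the following property. Let $\mu\ge n^C$ be polynomially bounded in $n$. Suppose that $F$ is continuous and*
$$F(y+1)\ge e^{C/\ln\mu}F(y)\qquad\text{whenever }\mu^{-2}\le F(y)\le\mu^{-1/2}.\tag{5}$$
*Then $T=O(\mu n\log^2n)$ w.h.p.*

*Proof.* Put $s=(\ln\mu)/C$, so that $\ln n\le s=O(\log n)$. The constants $c_1,c_2,c_3$ below, and those hidden in $O(s)$, do not depend on $C$. We choose $C$ last, so large that $n\le\mu^{1/20}$ and each quantity $e^{-O(s)}$ below exceeds $\mu^{-1/5}$. We assume that $n$ is large.

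Let $x_d(t)$ be the fraction of the population at distance $d$, and let $y_d=\sum_{j\le d}x_j$. Let $\mathrm{in}_d(t)$ be the probability, given $P$, that the offspring has distance $d$. Let $\mathrm{out}_d(t)$ be the probability, given $P^+$, that the removed individual has distance $d$. Define
$$\bar x_d(t)=x_d(0)+\frac1\mu\sum_{u<t}\bigl(\mathrm{in}_d(u)-\mathrm{out}_d(u)\bigr),\qquad\bar y_d=\sum_{j\le d}\bar x_j .$$
Both $x_d-\bar x_d$ and $y_d-\bar y_d$ are martingales with increments at most $2/\mu$. By Azuma's inequality, w.h.p. they all stay within $\zeta=\mu^{-1/3}$ of zero for $\mu^{5/4}$ iterations. We fix such a run. The rest of the argument is deterministic.

Let $\delta=e^{-c_2s}$. Since $y_n=1$, it suffices to prove the following.

*Claim. If $y_\ell\ge\delta$ and $\ell\ge1$, then within $O(\mu s^2)$ iterations either $y_{\ell-1}\ge\delta$ or the optimum is found.*

Set
$$\rho=\min\bigl\{\tfrac12,\max\{1/s,\sqrt{\ell/n}\}\bigr\},\qquad k=\lceil7\rho s\rceil,\qquad g(z)=e^{z-1+5\rho}.$$

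*Step 1: a small group gets $k$ levels ahead.* Suppose $y_d\ge a$, where $ad/(40n)\ge\mu^{-1/4}$. By Lemma 3(a), $\sum_{j\le d}\mathrm{out}_j\le y_d+1/\mu$. So $y_d\ge a/4$ throughout the next $\mu$ iterations.

A parent at distance at most $d$ has an offspring at distance less than $d$ with probability at least $d/(4n)$. If $y_{d-1}$ stayed below $ad/(40n)$ during these iterations, then $\bar y_{d-1}$ would gain at least
$$\frac{ad}{16n}-\frac{ad}{40n}-\frac1\mu>\frac{ad}{40n}+2\zeta .$$
This is impossible, so $y_{d-1}$ reaches $ad/(40n)$.

Apply this $k'=\min\{k,\ell\}$ times. After $O(\mu s)$ iterations,
$$y_{\ell-k'}\ge\delta\Bigl(\frac\ell{40en}\Bigr)^k=e^{-O(s)}.$$
Indeed, either $k=7$ and we use $n\le e^s$, or $k\le8s\sqrt{\ell/n}$. If $k\ge\ell$, the optimum has been found.

Otherwise reset the clock to $0$. Suppose for a contradiction that $y_{\ell-1}<\delta$ up to time $t^*=\lceil c_3\mu s^2\rceil$.

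*Step 2: removal rates.* For the current $P^+$, let
$$M=\min_i(Z_i-d_i),\qquad V=F(M+\ell),\qquad r=\mu\,\mathrm E[V].$$
At least $\mu/2$ individuals have distance at least $\ell$, and $V$ is at most the minimum of their $U_i$. Hence $r\le2$ and $\Pr(V>\mu^{-3/4})\le\mu^{-2}$.

We have $q_i=\mathrm E[F(M_i+d_i)]\ge\mathrm E[F(M+d_i)]$. If $\mu^{-2}\le V\le\mu^{-3/4}$ and $0\le j\le n$, then (5) gives $F(M+\ell+j)\ge\min\{\mu^{-1/2},e^{j/s}V\}\ge(1+j/s)V$. Thus
$$\mu q_i\ge(1+j/s)(r-2/\mu)\qquad\text{if }d_i=\ell+j,\ j\ge0.\tag{6}$$

Now let $d_i\le\ell-k$. Since $F(M+d_i)=\min\{F(M_i+d_i),U_i\}$,
$$q_i-\mathrm E[F(M+d_i)]=\tfrac12\mathrm E[F(M_i+d_i)^2]\le4/\mu^2 .$$
If $V\le\mu^{-3/4}$, then (5) gives $F(M+d_i)\le e^{-k/s}V+\mu^{-2}$. Thus
$$\mu q_i\le re^{-k/s}+6/\mu\qquad\text{if }d_i\le\ell-k.\tag{7}$$

*Step 3: the rate $r$ cannot stay large.* Let $r_u$ be its value in iteration $u$. We show that
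$$A_t:=\frac1\mu\sum_{u<t}\bigl(r_u-g(\rho)\bigr)\le c_2s\qquad\text{for all }t\le t^*.\tag{8}$$
Let $t$ be the first violation. Then $A_t>A_u$ for all $u<t$, and in particular $r_{t-1}>g(\rho)>1/e$. By (6), in iteration $t-1$ each individual at distance at least $\ell+6s$ has $q_i\ge2/\mu$. There are therefore at most $\mu/2$ of them, and
$$\sum_{j\ge0}x_{\ell+j}(t)\,2^{-j}\ge2^{-6s}/4.\tag{9}$$

We contradict (9) by following a generating function whose argument changes with time. For $u\le t$ define
$$z_u=\max\Bigl\{\rho,\ \tfrac12\exp\Bigl(-\frac1{\mu s}\sum_{w=u}^{t-1}r_w\Bigr)\Bigr\},\qquad G_u=\sum_{j\ge0}\bar x_{\ell+j}(u)\,z_u^j .$$
Then $z_t=1/2$ and
$$0\le z_{u+1}^j-z_u^j\le\frac{jr_u}{\mu s}z_{u+1}^j.\tag{10}$$

Let $z\in[\rho,1/2]$. For a parent at distance $d=\ell+j$, the offspring distance $d'$ satisfies
$$\mathrm E[z^{d'-\ell}]\le z^j\exp\bigl(z-1+d/(nz)\bigr).$$
For $0\le j\le2\log_2\mu$ we have $d/n\le5\rho^2$, so this is at most $z^jg(z)$. For larger $j$ it is at most $\mu^{-2}e^s\le1/\mu$. Parents at distance less than $\ell$ are chosen with probability less than $\delta$. Therefore
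$$\sum_{j\ge0}\mathrm{in}_{\ell+j}\,z^j\le g(z)\sum_{j\ge0}x_{\ell+j}z^j+\delta+1/\mu.\tag{11}$$

Now expand
$$G_{u+1}-G_u=\sum_j\bar x_{\ell+j}(u)(z_{u+1}^j-z_u^j)+\frac1\mu\sum_j(\mathrm{in}_{\ell+j}-\mathrm{out}_{\ell+j})z_{u+1}^j .$$
By (6), $\mathrm{out}_{\ell+j}\ge x_{\ell+j}(1+j/s)(r_u-2/\mu)$. By (10), the part $jr_u/s$ of this bound cancels the first sum, up to the difference between $x$ and $\bar x$. We apply (11) and then replace $\sum_jx_{\ell+j}z_{u+1}^j$ by $G_u$. All errors total $O(n^2\zeta/\mu)\le\delta/\mu$, so
$$G_{u+1}\le\Bigl(1+\frac{g(z_{u+1})-r_u}\mu\Bigr)G_u+\frac{2\delta}\mu.\tag{12}$$

Since $A_t\ge A_u$, we have $z_u\le\rho+e^{-(t-u)/(3\mu s)}$. As $g'$ is bounded on $[0,1/2]$, there is an absolute constant $c_1$ with
$$\frac1\mu\sum_{w=u}^{t-1}\bigl(g(z_{w+1})-r_w\bigr)\le c_1s-(A_t-A_u).$$
Choose $c_2=c_1+5$. Iterating (12) from $G_0\le2$ gives
$$G_t\le2e^{(c_1-c_2)s}+2\delta\,\frac{t^*}\mu\,e^{c_1s}=O(s^2e^{-5s}).$$
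As $6\ln2<5$, this contradicts (9) and proves (8).

*Step 4: the advanced group grows.* An offspring equals its parent with probability $1/e-O(1/n)$. While $\bar y_{\ell-k}\ge\mu^{-1/4}$, inequality (7) therefore gives
$$\bar y_{\ell-k}(u+1)\ge\bar y_{\ell-k}(u)\Bigl(1+\frac{1/e-r_ue^{-k/s}-O(1/n)}\mu\Bigr).$$
By the choice of $k$, we have $g(\rho)e^{-k/s}\le e^{-1-1/s}$. With (8) and Step 1,
$$\ln\bar y_{\ell-k}(t)\ge\frac t{4\mu s}-O(s).$$
By induction, the condition $\bar y_{\ell-k}\ge\mu^{-1/4}$ persists. For large $c_3$ we obtain $\bar y_{\ell-k}(t^*)>2$, which is impossible. This proves the claim. ∎

**The logarithm in Theorem 6 is optimal.** Take $\mu=\lceil n^C\rceil$ and Laplace noise of scale $s=(\ln\mu)/C$. Then (5) holds, so the algorithm is efficient. But $uQ'(u)=s$ for $u<1/2$, so Lemma 2 gives $\Pr(\Gamma>(\ln\mu)/(CL))\ge1-\eta$.

**Corollary 12.** *Let $D$ be independent of $n$, with $F$ continuous and $Q$ continuously differentiable on some interval $(0,u_0)$.*

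*(a) If $uQ'(u)\ge3L\ln(1/u)$ for all small $u$, there is $c>0$ such that $\Pr(T\le e^{cn})=O(e^{-cn})$, uniformly over all $\mu$.*

*(b) If $uQ'(u)\le\ln(1/u)/(2C)$ for all small $u$, then $\mu=\lceil n^C\rceil$ gives polynomial $T$ w.h.p.*

*In particular, let $Z$ be symmetric with $\Pr(|Z|>x)=\exp(-(x/\lambda)^\alpha)$ for any fixed $\alpha,\lambda>0$. Then (a) applies if $\alpha<1/2$, and (b) applies if $\alpha>1/2$. For $\alpha=1/2$, (a) applies if $\lambda$ is large and (b) if $\lambda$ is small.*

*Proof.* (a) Since $2/\ln2<3$, Lemma 2 and Theorem 6 cover all $\mu$ above a constant $\mu_0$.

For $\mu\le\mu_0$ and $m\le n/2$, an epoch ends within $2\mu$ iterations if the following happens. In the first $\mu$ iterations, a best individual is copied and one of largest distance is removed. In the next $\mu$, an offspring at distance $m+1$ is created and an individual at distance $m$ is removed.

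Each of these offspring has probability $\Omega(1/\mu)$. Removals of the first kind have probability at least $1/(\mu+1)$. Those of the second kind have probability at least $\Pr(Y>Z+1)$, which is positive because $Q(u)\to-\infty$ as $u\to0$. So Lemma 7 applies with a constant $H$.

(b) Let $s=(\ln\mu)/C$. On $[\mu^{-2},e\mu^{-1/2}]$ we have $uQ'(u)\le s$. Hence $Q(ue^{1/s})\le Q(u)+1$ for $\mu^{-2}\le u\le\mu^{-1/2}$, which implies (5).

For the last statement, $uQ'(u)=\frac\lambda\alpha\bigl(\ln\frac1{2u}\bigr)^{1/\alpha-1}$ when $u<1/2$. ∎

Part (a) also covers Cauchy and Student noise of any fixed scale, for which $uQ'(u)$ grows like a power of $1/u$.

### 3.4 Compact GA

To complete the comparison, we check that the argument of [7, Theorem 11] does not need Gaussian noise. It covers every fixed distribution, and it covers the family $D_v$ uniformly in $v$.

**Proposition 13.** *Suppose that $\Pr(|Z-Z'|<1)\ge\psi$ for independent samples $Z,Z'$ and a constant $\psi>0$. Then the cGA with a suitable $K=\Theta(\sqrt n\log n)$ optimizes noisy OneMax in $O(n\log^2n)$ evaluations w.h.p.*

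*Proof.* Let $\beta=\psi/(4\sqrt n)$ and $K=4\lceil(\ln n)/\beta\rceil$. Stop the process if a frequency reaches $1/4$.

Suppose that the two strings differ in bit $i$. The difference of their noisy values, not counting bit $i$, is symmetric. They have equally many ones in the other positions with probability at least $1/(4\sqrt n)$ [7, Lemma 8]. So this difference lies in $(-1,1)$ with probability at least $\beta$, and $p_i$ rises with probability at least $(1+\beta)/2$.

By the gambler's ruin bound, $p_i$ reaches $1/4$ with probability at most $e^{-\beta K/2}\le n^{-2}$. Until some frequency does so, $\sum_i(1-p_i)$ loses an expected fraction of at least $\beta/(2K)$ per iteration. Its smallest positive value is $1/K$. By Markov's inequality, it is zero after $\lceil(2K/\beta)\ln(n^2K)\rceil=O(n\log^2n)$ iterations with probability at least $1-2/n$. ∎

## 4 Conclusions

The separation between the cGA and the re-evaluating $(\mu+1)$ EA on OneMax does not require strong noise. For the worst distribution it begins at variance $\Theta(1/\log n)$. It also holds for fixed noise of any scale with stretched exponential tails of exponent below $1/2$. The gap of $n$ in the criterion of [7] can be lowered to order $\log\mu$, at the price of a larger constant probability, and no further.

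We have not determined the leading constants of the two thresholds. It also remains open whether Theorem 6 holds with the probability $1/2$ used in [7] and a gap of order $\log\mu$, and whether Theorem 11 extends to polylogarithmic populations.
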